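# How Hard Is It to Show That Learning Requires Halving?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Simon proved that a randomized exact learner needs, in expectation, more than half as many queries as it takes to halve the hardest version space. We give a simpler proof. Counting pairs of concepts shows that, if $r$ queries suffice in expectation for learning, then every version space admits a single query that is sure to eliminate a fraction $1/(2r)$ of it. Repeating such queries yields the theorem and improves its leading constant from $2$ to $\ln 4$. The same repetition gives Simon's characterization of the halving complexity of a class by the strong halving dimension. We also show that the variant of this characterization for a single version space is false.

## 1 Introduction

In Angluin's model of exact learning [2], a learner identifies an unknown member of a concept class $\mathcal C$ by asking queries. Simon [10] compared this task with the task of discarding half of a given set of candidates. His main theorem [10, Theorem 3.1] holds for arbitrary query types. It places the halving complexity $\mathrm{HC}_*$, the randomized learning complexity $\mathrm{RLC}$ and the deterministic learning complexity $\mathrm{DLC}$ in a chain of inequalities, whose one nontrivial link is $\mathrm{HC}_*<2\,\mathrm{RLC}$.

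The proof in [10], the only earlier proof of the general statement that we know, starts from an optimal adaptive adversary for the halving game. It introduces a modified learning game in which the adversary may give up, builds a randomized adversary that simulates the optimal one, couples the two games, and bounds a conditional expectation.

We argue in the opposite direction and obtain a halving algorithm from a learner. This has several advantages:

- The optimal adversary, the modified game and the conditioning all disappear. What remains is a count of pairs and Bernoulli's inequality.
- The halving algorithm is explicit. It always asks the query that eliminates the most candidates in the worst case.
- The bound improves to $\mathrm{HC}_*\le\lceil\ln(4)\cdot\mathrm{RLC}\rceil$.
- One lemma serves for both this theorem and the upper bound by the strong halving dimension, which are proved separately in [10].

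The ingredients have a history. Answers that eliminate few candidates are Angluin's approximate fingerprints [3], and Balcázar, Castro and Guijarro [4] fix one answer per query in advance for general query types. The closest work concerns membership queries. There, our quantity $\min_{\mathcal W}g(\mathcal W)/|\mathcal W|$ is the parameter $\hat\gamma$ of Servedio and Gortler [9]. Following Bshouty et al. [6], they show that randomized learners need $\Omega(1/\hat\gamma)$ queries and that $O(\log|\mathcal C|/\hat\gamma)$ queries suffice [9, Lemmas 4 and 11]. Dasgupta [7] compares the greedy strategy with the best average-case strategy, and counting separated pairs is a familiar tool for decision trees [1]. Our contribution is a count that works for all query types, including those with several true answers, and is exact enough to give Simon's strict inequality.

Section 2 fixes the model, and Section 3 proves the main theorem. Section 4 treats the halving dimensions, and Section 5 contains the counterexample. The proofs rely on no outside results.

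## 2 Basic Definitions and Notations

Fix a finite set $X$ and classes $\mathcal C\subseteq\mathcal H\subseteq\{0,1\}^X$ of *concepts* and *hypotheses*. Let $\mathcal Q$ be the set of permitted queries. Each possible answer to a query is either true or false for a given concept, and each concept has at least one true answer to each query. An answer *eliminates* the concepts for which it is false. The *version space* consists of the candidates not yet eliminated.

For example, a *membership query* (MQ) asks for the label of an instance $x$. An *equivalence query* (EQ) proposes some $H\in\mathcal H$. Its answer YES is true for $H$ alone, and the answer "counterexample $x$" is true for the concepts $C$ with $C(x)\ne H(x)$.

**Learning Complexity.** In the *learning game*, the adversary secretly chooses a target in $\mathcal C$ and then gives answers that are true for it. The game ends when all other concepts have been eliminated. $\mathrm{DLC}^{\mathcal Q}(\mathcal C,\mathcal H)$ is the least worst-case number of queries of a deterministic learner. $\mathrm{RLC}^{\mathcal Q}(\mathcal C,\mathcal H)$ is the least worst-case expected number of queries of a learner with private random bits.

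**Halving Complexity.** The *halving game* starts from a version space $\mathcal V\subseteq\mathcal C$ and has no target. The adversary may give any answer that leaves the version space nonempty, and the game ends when at most $|\mathcal V|/2$ concepts remain. Let $\mathrm{HC}^{\mathcal Q}(\mathcal V,\mathcal H)$ be the least number of queries with which a deterministic algorithm can force this, and put
$$\mathrm{HC}_*^{\mathcal Q}(\mathcal C,\mathcal H):=\max_{\mathcal V\subseteq\mathcal C}\mathrm{HC}^{\mathcal Q}(\mathcal V,\mathcal H).$$

As is implicit in [10], we assume that $|\mathcal C|\ge2$, that $\mathcal C$ is learnable with finitely many queries, and that version spaces to be halved contain at least two concepts. We omit $\mathcal Q,\mathcal C,\mathcal H$ when they are fixed, and $\log$ has base 2.

Finally, the *gain* of $\mathcal W\subseteq\mathcal C$ is the number of its concepts that the best single query is sure to eliminate:
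$$g(\mathcal W):=\max_{Q\in\mathcal Q}\ \min_{\text{answers }R\text{ to }Q}\ |\{C\in\mathcal W: R\text{ is false for }C\}|.$$

## 3 Halving and Learning Complexity

**Theorem 3.1** *For all $\mathcal C,\mathcal H,\mathcal Q$,*
$$\tfrac12\,\mathrm{HC}_*\;<\;\mathrm{RLC}\;\le\;\max\{\mathrm{HC}_*,\mathrm{RLC}\}\;\le\;\mathrm{DLC}\;\le\;\lfloor\log|\mathcal C|\rfloor\cdot\mathrm{HC}_*.\tag{1}$$
*Moreover,*
$$\mathrm{HC}_*\le\lceil\ln(4)\cdot\mathrm{RLC}\rceil.\tag{2}$$

The chain (1) is Simon's theorem. We derive it from two lemmas.

**Lemma 3.2** *Every $\mathcal W\subseteq\mathcal C$ with $|\mathcal W|\ge2$ satisfies $g(\mathcal W)\ge|\mathcal W|/(2\,\mathrm{RLC})$.*

**Proof** Put $n:=|\mathcal W|$ and $g:=g(\mathcal W)$. For each query, fix a *default answer* that is false for at most $g$ concepts of $\mathcal W$. When the target is $C\in\mathcal W$, let the adversary give the default answer if it is true for $C$, and some fixed true answer otherwise.

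Run an optimal randomized learner on all $n$ targets with the same random bits. Almost surely, all runs end. Let $T_C$ be the number of queries asked with target $C$. Let $E_C$ be the set of concepts in $\mathcal W$ for which the default answer to at least one of these queries is false. Then $|E_C|\le g\,T_C$.

Take distinct $C,D\in\mathcal W$. As long as the default answers are true for both, their runs coincide and cannot end. The two runs therefore reach a common query whose default answer is false for at least one of them. Hence
$$C\text{ or }D\text{ belongs to }E_C\cap E_D.$$
So each unordered pair contributes at least one to $\sum_C|E_C\setminus\{C\}|$. It also follows that $C\in E_C$ for all but at most one $C$. Together,
$$g\sum_{C\in\mathcal W}T_C\;\ge\;\sum_{C\in\mathcal W}|E_C|\;\ge\;\binom n2+n-1\;\ge\;\frac{n^2}2.$$
Taking expectations gives $g\cdot n\cdot\mathrm{RLC}\ge n^2/2$. ∎

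**Lemma 3.3** *Let $r\ge1$ be real, and suppose that $g(\mathcal W)\ge|\mathcal W|/(2r)$ for all $\mathcal W\subseteq\mathcal C$ with $|\mathcal W|\ge2$. Then $\mathrm{HC}_*<2r$ and $\mathrm{HC}_*\le\lceil\ln(4)\cdot r\rceil$.*

**Proof** Until the initial version space is halved, the current one has at least two concepts, so we can ask a query that removes at least a fraction $1/(2r)$ of it. Thus $k$ queries suffice whenever $(1-\frac1{2r})^{-k}\ge2$. For $k=\lceil2r\rceil-1<2r$, Bernoulli's inequality gives
$$\Big(1-\frac1{2r}\Big)^{-k}=\Big(1+\frac1{2r-1}\Big)^{k}\ge1+\frac{k}{2r-1}\ge2.$$
For $k=\lceil\ln(4)\cdot r\rceil$, we have $(1-\frac1{2r})^{-k}\ge e^{k/(2r)}\ge2$. ∎

**Proof of Theorem 3.1** The two lemmas, with $r=\mathrm{RLC}\ge1$, give (2) and the first inequality of (1).

The other links are routine, as in [10]. Clearly $\mathrm{RLC}\le\mathrm{DLC}$. To see that $\mathrm{HC}_*\le\mathrm{DLC}$, let an optimal deterministic learner play the halving game on $\mathcal V$. At any time, the answers received are true for some concept, so they could also occur in the learning game. Within $\mathrm{DLC}$ queries, therefore, at most $1\le|\mathcal V|/2$ concept remains. Finally, $\lfloor\log|\mathcal C|\rfloor$ successive halvings leave fewer than two concepts, which gives the last inequality. ∎

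The answers in Lemma 3.2 depend only on the target and the current query. The lower bounds on $\mathrm{RLC}$ thus remain valid if the adversary must fix all its answers before the game begins.

## 4 Bounds on the Halving Complexity

A *sample* is a partial function from $X$ to $\{0,1\}$, viewed as a set of labeled points. A function is *consistent* with a sample if it extends it.

**Definition 4.1** ([10]) *$\mathrm{SHdim}(\mathcal V,\mathcal H)$ is the least integer $d\ge1$ such that every sample consistent with no member of $\mathcal H$ contains a subsample of size at most $d$ that is consistent with at most half of $\mathcal V$. $\mathrm{Hdim}(\mathcal V,\mathcal H)$ is defined in the same way, but only samples with domain $X$ are considered. Maximizing over $\mathcal V\subseteq\mathcal C$ with $|\mathcal V|\ge2$ gives the* strong halving dimension $\mathrm{SHdim}_*(\mathcal C,\mathcal H)$ *and the* halving dimension $\mathrm{Hdim}_*(\mathcal C,\mathcal H)$.

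The next result is Corollary 4.5 of [10]. The lower bound and the sample used for the upper bound are taken from [10], which builds on [5, 8]. Lemma 3.3 does the rest.

**Theorem 4.2** $\mathrm{SHdim}_*\le\mathrm{HC}_*^{EQ}\le\lceil\ln(4)\cdot\mathrm{SHdim}_*\rceil$.

**Proof** Put $d:=\mathrm{SHdim}_*$. The lower bound is trivial for $d=1$. For $d\ge2$, there are a version space $\mathcal V$ and a sample $S$, consistent with no hypothesis, such that every subsample of size at most $d-1$ is consistent with more than half of $\mathcal V$. An adversary who takes all counterexamples from $S$ forces $d$ queries.

For the upper bound, suppose that $g(\mathcal W)<|\mathcal W|/(2d)$ for some $\mathcal W\subseteq\mathcal C$ with $|\mathcal W|\ge2$. Let $S$ consist of the labeled points that eliminate fewer than $|\mathcal W|/(2d)$ concepts of $\mathcal W$. This is a sample, because $(x,0)$ and $(x,1)$ together eliminate all of $\mathcal W$. Since YES eliminates at least half of $\mathcal W$, our assumption implies that every hypothesis has a counterexample in $S$. But $d$ or fewer points of $S$ eliminate less than half of $\mathcal W$, contrary to $\mathrm{SHdim}(\mathcal W,\mathcal H)\le d$. Hence Lemma 3.3 applies with $r=d$. ∎

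For completeness we include the companion result for membership queries. Its proof is Simon's [10, Theorem 4.2], and we claim no simplification.

**Theorem 4.3** *$\mathrm{HC}^{EQ,MQ}(\mathcal V,\mathcal H)=\mathrm{Hdim}(\mathcal V,\mathcal H)$. In particular, $\mathrm{HC}_*^{EQ,MQ}=\mathrm{Hdim}_*$.*

**Proof** The lower bound follows as above, since a sample with domain $X$ also supplies answers to all membership queries.

For the upper bound, let $M$ be a pointwise majority vote of $\mathcal V$. A labeled point that contradicts $M$ halves $\mathcal V$, and so does YES. Thus one query suffices if $M\in\mathcal H$. Otherwise, query the instances of a subsample of $M$ that has size at most $\mathrm{Hdim}(\mathcal V,\mathcal H)$ and is consistent with at most half of $\mathcal V$. Either some answer contradicts $M$, or the whole subsample is confirmed. In both cases $\mathcal V$ is halved. ∎

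## 5 A Limitation of the Strong Halving Dimension

Theorem 4.4 of [10] asserts the upper bound of Theorem 4.2 for each version space separately:
$$\mathrm{HC}^{EQ}(\mathcal V,\mathcal H)\le\lceil\ln(4)\cdot\mathrm{SHdim}(\mathcal V,\mathcal H)\rceil.\tag{3}$$
The argument there applies the dimension of $\mathcal V$ to the later version spaces $\mathcal W\subseteq\mathcal V$, whose dimension can be larger. This cannot be repaired.

**Proposition 5.1** *For every $k\ge1$ there is a class $\mathcal V=\mathcal C=\mathcal H$ of size $2^{k+1}$ with $\mathrm{SHdim}(\mathcal V,\mathcal H)\le2$ and $\mathrm{HC}^{EQ}(\mathcal V,\mathcal H)\ge k+1$.*

**Proof** Let $X$ be the disjoint union of $\{1,\dots,k\}\times\{0,1\}$ and a set $Z$ of size $2^k$, and identify concepts with subsets of $X$. The class consists of the $2^k$ singletons $\{z\}$ with $z\in Z$ and the $2^k$ sets
$$B_u:=\{(i,u_i):1\le i\le k\},\qquad u\in\{0,1\}^k.$$

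Let $S$ be a sample consistent with no concept. If $S$ contains a point labeled 1, this point alone is consistent with at most $2^{k-1}$ concepts. Otherwise, since no $B_u$ is consistent with $S$, there is an $i$ such that $S$ labels both $(i,0)$ and $(i,1)$ with 0. These two points eliminate every $B_u$, which is half of $\mathcal V$. Hence $\mathrm{SHdim}(\mathcal V,\mathcal H)\le2$.

In round $i\le k$ of the halving game, let the adversary answer $B_u$ with the counterexample $(i,u_i)$, and $\{z\}$ with the counterexample $z$. Both carry the label 0. Suppose that $m$ of the first $k$ hypotheses are singletons. Then at least $2^k-m$ singletons survive. Exactly $k-m$ coordinates of $u$ have been fixed, so $2^m$ of the sets $B_u$ survive. Since $2^m>m$, more than $2^k$ concepts remain after $k$ rounds. ∎

For $k=3$, the left side of (3) is at least 4 and the right side is at most $\lceil2\ln4\rceil=3$. Inequality (3) becomes true when $\mathrm{SHdim}(\mathcal V,\mathcal H)$ is replaced by $\mathrm{SHdim}_*(\mathcal V,\mathcal H)$, by Theorem 4.2 with $\mathcal C=\mathcal V$.

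We close with two questions:

- What is the least $c$ such that $\mathrm{HC}_*\le c\cdot\mathrm{RLC}+O(1)$ for all classes and query types? By (2), $c\le\ln4$. Also $c\ge1$: for $n$ singletons and membership queries, halving takes at least $n/2$ queries, while querying in random order learns with at most $(n+1)/2$ queries in expectation.
- Is the factor $\ln4$ in Theorem 4.2 necessary?
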